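# The conservatism of clock-dependent conditions for robust stability of periodic impulsive systems with commuting polytopic uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat's clock-dependent condition for linear systems with periodic impulses and time-varying polytopic uncertainty was stated to be equivalent to discrete-time quadratic stability. It is shown here to be only sufficient, and its loss is measured through the largest admissible scaling of the jump matrices. For flow polytopes with two commuting vertices, the worst-case loss in dimension $n$ lies between $2n-1$ and $2n+26\sqrt{n\ln 2n}$. The upper bound holds against exact stability, for every period and every spectrum, so it limits what any other test can gain on this class. The lower bound already holds against quadratic stability. For $N$ commuting vertices, the loss is at most $C_Nn^{2N-3}$. Without commutativity it is unbounded in the plane. A four-dimensional example has an infinite quadratic robustness margin, of which the condition certifies only a finite part.

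## 1 Introduction

A linear system with periodic impulses can be analyzed through its transition matrix over one period. When the flow matrix varies inside a polytope, the transition matrices form a set that is hard to handle directly. Looped-functionals [7] and clock-dependent quadratic Lyapunov functions [6] avoid this set by imposing a differential LMI at each vertex. Clock-dependent conditions also lend themselves to design [6, 11]. Versions of higher degree in the state have been developed for uncertain switched systems [16].

Theorem 2.4 of [6] states that the vertex conditions are feasible exactly when the discrete-time system is quadratically stable. If so, they would determine the joint spectral radius within the factor $\sqrt n$ of ellipsoidal norms [4]. Commuting vertices look like the most favorable case, since commuting Hurwitz matrices share a quadratic Lyapunov function [13]. We show that the equivalence fails even there, and we determine by how much.

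The closest quantitative results concern one Hurwitz matrix and a constant Lyapunov matrix. Feron [10] found systems for which the invariant-ellipsoid bound exceeds the peak of the impulse response by a factor tending to $2n-1$; see [1, Example 2]. Sharp ratios between quadratic bounds and transient peaks are the subject of [17]. Our linear lower bound adapts Feron's example. The upper bound needs a different argument. The certificate depends on the clock, the horizon is finite, and the difference of the vertices may have eigenvalues in both half-planes, so the relevant response need not be bounded on either half-line.

Section 2 relates the clock-dependent condition, for commuting vertices, to a Fourier–Stieltjes norm. This gives its exact value for two commuting vertices and a rank-one jump. Section 3 bounds that norm and deduces the upper bounds. Section 4 gives the lower bounds and the examples. Together, these results show that the worst-case loss for two commuting vertices is $(2+o(1))n$. Its exact value for each $n$, and its order for $N\ge3$, are not determined.

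**Notations:** Matrices are real. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The unit simplex is $\Lambda_N$, and $A(\lambda)=\sum_i\lambda_iA_i$. Eigenvalues are counted with multiplicity.

## 2 Clock-dependent conditions for commuting polytopes

### 2.1 Preliminaries

Consider the system
$$\dot x(t)=A(t)x(t),\quad t\ne k\bar T,\qquad x(k\bar T)=\gamma J_kx^-(k\bar T),\tag{1}$$
where $x\in\mathbb R^n$, $A(t)\in\mathbf{co}\{A_1,\dots,A_N\}$ is measurable, $J_k$ belongs to a polytope $\mathcal J$, and $\gamma>0$. Let $\boldsymbol\Phi$ be the set of transition matrices of the flow over $[0,\bar T]$. If the vertices commute, then $\boldsymbol\Phi=\{e^{\bar TA(\lambda)}:\lambda\in\Lambda_N\}$.

Quadratic stability means that some $P\succ0$ satisfies
$$\gamma^2J^T\Psi^TP\Psi J\prec P\quad\text{for all }(\Psi,J)\in\boldsymbol\Phi\times\mathcal J.\tag{2}$$
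The clock-dependent condition asks for a differentiable symmetric $R$ with $R(0)\succ0$ and
$$A_i^TR(\tau)+R(\tau)A_i+\dot R(\tau)\preceq0,\qquad \tau\in[0,\bar T],\ i=1,\dots,N,\tag{3}$$
$$\gamma^2J^TR(0)J\prec R(\bar T),\qquad J\in\mathcal J.\tag{4}$$
These are statements (b) and (c) of [6, Theorem 2.4]. Integrating (3) gives
$$e^{A_i^Th}R(\tau+h)e^{A_ih}\preceq R(\tau),\qquad h\ge0,\tag{5}$$
so every solution of (3)–(4) is positive definite.

Let $\gamma_s$, $\gamma_q$ and $\gamma_c$ be the suprema of the gains for which, respectively, (1) is uniformly exponentially stable, (2) is feasible, and (3)–(4) are feasible. Then $\gamma_c\le\gamma_q\le\gamma_s$. The equivalence in question is the claim $\gamma_c=\gamma_q$. No valid test can certify a gain above $\gamma_s$.

A *filter* on $\Omega\subset\mathbb R^d$ is a finite family of points $s_k\in\Omega$ and matrices $G_k$ whose *response* $\sum_kG_ke^{\mathrm i\omega^Ts_k}$ has norm at most one for all $\omega\in\mathbb R^d$. For a matrix function $f$, set
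$$\langle G,f\rangle=\sum_k\operatorname{tr}\big(G_kf(s_k)\big),\qquad \mathcal N_\Omega(f)=\sup_G|\langle G,f\rangle|.$$
This is a matrix version of the dual description of the Fourier–Stieltjes norm [9].

**Lemma 1.** *The functional $\mathcal N_\Omega$ is subadditive and has the following properties.*

*(a) If $\phi$ is affine, then $\mathcal N_\Omega(f\circ\phi)\le\mathcal N_{\phi(\Omega)}(f)$.*

*(b) If $\chi(s)=\int e^{\mathrm i\omega^Ts}\hat\chi(\omega)\,d\omega$ is scalar, then $\mathcal N_\Omega(\chi)\le\int|\hat\chi|$.*

*(c) If $\chi$ is a real scalar function vanishing on $\Omega\setminus\Omega'$, then $\mathcal N_\Omega(\chi f)\le\mathcal N_\Omega(\chi)\,\mathcal N_{\Omega'}(f)$.*

*Proof:* Only (c) is not immediate. It suffices to bound the response of $(\chi(s_k)G_k)$ by $\mathcal N_\Omega(\chi)$. Fix $\omega$ and complex unit vectors $u,v$, and put $g_k=u^*G_kv\,e^{\mathrm i\omega^Ts_k}$. Choose the phase of $u$ so that $\sum\chi(s_k)g_k\ge0$. The responses of $(g_k)$ and $(\bar g_k)$ are bounded by one, so $(\operatorname{Re}g_k)$ is a filter. Hence $\sum\chi(s_k)g_k\le\mathcal N_\Omega(\chi)$. ♢

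### 2.2 A duality result

The next lemma turns bounds on $\mathcal N$ into solutions of (3). The dual program in its proof resembles the semidefinite description of quantum query algorithms [3].

**Lemma 2.** *Assume that the vertices commute. Let $\mathcal B,\mathcal C\subset\mathbb R^n$ be nonempty and bounded, with $\mathcal B$ spanning $\mathbb R^n$. Suppose that*
$$\mathcal N_{\Lambda_N}\big(Ce^{\bar TA(\cdot)}B\big)\le\nu$$
*whenever $B$ has columns $\beta_lb_l$ and $C$ has rows $\alpha_rc_r^T$, with distinct $b_l\in\mathcal B$, distinct $c_r\in\mathcal C$, and $\sum\beta_l^2=\sum\alpha_r^2=1$. Then, for every $\nu'>\nu$, (3) has a solution $R\succ0$ such that*
$$b^TR(0)b\le\nu'^2\quad(b\in\mathcal B),\qquad R(\bar T)\succ cc^T\quad(c\in\mathcal C).$$

*Proof:* **A discrete clock.** Fix $K\ge1$, and put $h=\bar T/K$ and $U_i=e^{hA_i}$. Take finitely many $c_r\in\mathcal C$ and $b_l\in\mathcal B$, the latter including a fixed basis. Minimize $\max_lb_l^TR_0b_l$ subject to
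$$R_j\succeq U_i^TR_{j+1}U_i\quad(0\le j<K),\qquad R_K\succeq c_rc_r^T.\tag{6}$$
This program is strictly feasible and has a value $v^2\ge0$. By semidefinite duality, there are weights $\beta_l^2$ summing to one and matrices $Y_{ji},V_r\succeq0$ such that
$$X_0=BB^T,\quad X_j=\sum_iY_{ji},\quad X_{j+1}=\sum_iU_iY_{ji}U_i^T\quad(j<K),$$
$$X_K=\sum_rV_r,\qquad v^2=\sum_rc_r^TV_rc_r.$$

We claim that $X_j=B_jB_j^T$ with $B_j=\sum_{|\mu|=j}U^\mu B\Gamma_\mu$, where $\mu$ is a multi-index and $\Gamma(z)=\sum\Gamma_\mu z^\mu$ has norm at most one on the unit torus. This holds for $j=0$. If it holds for $j$, equality of Gram matrices gives a contraction $[\Theta_1\ \cdots\ \Theta_N]$ with $Y_{ji}^{1/2}=B_j\Theta_i$. Take
$$B_{j+1}=[U_1B_j\Theta_1\ \cdots\ U_NB_j\Theta_N].$$
Since the $U_i$ commute, the new polynomial is $\Gamma(z)[z_1\Theta_1\ \cdots\ z_N\Theta_N]$. This proves the claim.

Suppose $v>0$ and write $V_r^{1/2}c_r=v\alpha_ru_r$ with $|u_r|=1$, so that $\sum\alpha_r^2=1$. The matrix $M$ with columns $V_r^{1/2}u_r$ satisfies $MM^T\preceq X_K$. Hence $M=B_K\Theta$ for a contraction $\Theta$, and
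$$v=\operatorname{tr}(CM)=\sum_{|\mu|=K}\operatorname{tr}\big(\Gamma_\mu\Theta\,Ce^{\bar TA(\mu/K)}B\big)\le\nu.$$

The fixed basis bounds $R_0$, and $0\preceq R_j\preceq(U_1^{-j})^TR_0U_1^{-j}$. The $R_j$ are therefore bounded independently of $K$ and of the finite selections. By compactness, (6) has a solution for all $c\in\mathcal C$ at once, with $b^TR_0b\le\nu^2$ on $\mathcal B$.

**Smoothing.** Fix $\eta>0$. For some $a>0$ independent of $K$,
$$A_i^T(R_0+\eta I)+(R_0+\eta I)A_i\preceq a(R_0+\eta I).$$
Thus $R_{-j}=e^{ajh}(R_0+\eta I)$, $j\ge1$, extends the first inequalities in (6) to negative indices. Let $\varphi$ be a smooth probability density supported in $(0,\delta)$, and put
$$\hat R(\tau)=\int\varphi(u)R_{\lceil(\tau-u)/h\rceil}\,du,\qquad\tau\le\bar T.$$
Then $\hat R(\tau-h)\succeq U_i^T\hat R(\tau)U_i$. On $[-1,\bar T]$, the function $\hat R$ and its first two derivatives are bounded independently of $K$. Taylor's formula therefore gives (3) for $\hat R$ with $O(h)I$ on the right. Moreover,
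$$\hat R(0)\preceq e^{a\delta}(R_0+\eta I),\qquad \hat R(\bar T)\succeq R_K-O(\delta)I.$$
Set $R=\hat R+\eta e^{-a'\tau}I$ with $a'=1+2\max_i\|A_i\|$. The added term contributes at most $-\eta e^{-a'\tau}I$ to (3). Choosing $\eta$ small, then $\delta$ small, then $K$ large gives all the conclusions. ♢

### 2.3 Rank-one jumps

A converse comes from Andô's inequality [2]: commuting Hilbert space contractions satisfy $\|p(T_1,T_2)\|\le\max_{|z_1|=|z_2|=1}|p(z_1,z_2)|$ for every polynomial $p$.

**Lemma 3.** *Let $R\succ0$ satisfy (3) on $[\tau,\tau+Kh]$, and let $A_i$ and $A_j$ commute. Let $g(z)=\sum_{k=0}^Kg_kz^k$ be a real polynomial bounded by one on the unit circle. Then $M=\sum_kg_ke^{h((K-k)A_i+kA_j)}$ satisfies $M^TR(\tau+Kh)M\preceq R(\tau)$.*

*Proof:* Form the orthogonal sum of $K+1$ copies of $\mathbb C^n$, where copy $k$ has inner product $R(\tau+kh)$. Let $T_1$ and $T_2$ map each copy to the next by $e^{hA_i}$ and $e^{hA_j}$, and annihilate the last copy. They commute, and they are contractions by (5). Apply Andô's inequality to $\sum g_kz_1^{K-k}z_2^k$. ♢

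**Theorem 2.1 (Rank-one jumps).** *Let $\mathcal J=\{bc^T\}$ with $b,c\ne0$. Then*
$$\gamma_s=\gamma_q=1/\sup_{\Psi\in\boldsymbol\Phi}|c^T\Psi b|.$$
*If, moreover, there are two vertices and they commute, then*
$$\gamma_c=1/\mathcal N_{[0,1]}(f),\qquad f(s)=c^Te^{\bar T((1-s)A_1+sA_2)}b.$$

*Proof:* **Values of $\gamma_s$ and $\gamma_q$.** The number $\gamma c^T\Psi b$ is an eigenvalue of $\gamma\Psi bc^T$, which bounds $\gamma_s$ from above. If $\gamma\sup|c^T\Psi b|<1$, then $P=cc^T+\eta I$ satisfies (2) for small $\eta>0$.

**Lower bound on $\gamma_c$.** Apply Lemma 2 with $\mathcal C=\{c\}$ and $\mathcal B=\{b,\eta e_1,\dots,\eta e_n\}$. Each entry of a filter is a filter, and smooth functions on $[0,1]$ have finite $\mathcal N$ by Lemma 1(b). We may therefore take $\nu=\mathcal N_{[0,1]}(f)+O(\eta)$. The resulting $R$ satisfies (4) with $\gamma=1/\nu'$.

**Upper bound on $\gamma_c$.** Let (3)–(4) hold. Evaluating (4) at the vector $Mb$ shows that
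$$M^TR(\bar T)M\preceq R(0)\quad\Longrightarrow\quad\gamma|c^TMb|\le1.\tag{7}$$
By Lemma 3, $\gamma|\langle G,f\rangle|\le1$ for every filter on a grid $\{k/K\}$.

Given any other filter, split each coefficient between the two neighboring grid points by linear interpolation. The interpolating hat function has a nonnegative Fourier transform. By Poisson summation, each value of the new response is then an average of values of the old one, so the result is again a filter. Let $K\to\infty$ and use the continuity of $f$. ♢

In this setting, stability depends on the maximum of $|f|$, whereas the clock-dependent condition computes $\mathcal N_{[0,1]}(f)$.

## 3 Upper bounds on the conservatism

### 3.1 An inequality for impulse responses on an interval

Throughout this subsection, $D\in\mathbb R^{n\times n}$ is arbitrary and
$$f(s)=Ce^{sD}B,\qquad\|f(s)\|_F\le1\ \text{ on }[0,1].\tag{8}$$
We use an inequality of Kós [12]: if $g(s)=\sum_{j=1}^na_je^{\lambda_js}$ with complex $a_j,\lambda_j$ and $\operatorname{Re}\lambda_j\ge0$, then
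$$|g(0)|\le2n\|g\|_{L^2[0,1]}.\tag{9}$$
It extends to repeated exponents by taking limits, and to vector functions componentwise.

The main step is to show that, at the left end of the interval, only the decaying modes contribute a term of order $n$.

**Lemma 4.** *If $D$ has $m_-$ eigenvalues with real part at most $-1$, then*
$$\mathcal N_{[0,1/2]}(f)\le2m_-+12\sqrt{n\ln2n}.$$

*Proof:* Removing unobservable modes does not increase the bound, so assume that $(C,D)$ is observable. Fix a filter $G$ on $[0,1/2]$. By Plancherel's theorem, $(\mathcal Gw)(s)=\sum G_kw(s+s_k)$ is a contraction on $L^2(\mathbb R)$. Put
$$E=\sum_kG_kCe^{s_kD},\qquad v_x(s)=Ce^{sD}x,\qquad y_x(s)=Ee^{sD}x.$$
Then $y_x=\mathcal Gv_x$ and $\langle G,f\rangle=\operatorname{tr}(EB)$.

**A storage function.** Following the construction of available storage [15], define
$$x^TZ_0x=\sup_w\int_{-\infty}^0\big(|\mathcal Gw|^2-|w|^2\big)\,ds,$$
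where $w\in L^2(-\infty,1/2]$ equals $v_x$ on $[0,1/2]$. The supremum lies between $0$ and $\|v_x\|^2_{L^2[0,1/2]}$. It inherits the parallelogram law, so it is a quadratic form. Continuing $w$ by $v_x$ and shifting by $t>0$ gives
$$(e^{tD}x)^TZ_0e^{tD}x\ge x^TZ_0x+\int_0^t\big(|y_x|^2-|v_x|^2\big)\,ds.$$
Hence $D^TZ_0+Z_0D\succeq E^TE-C^TC$.

Let $W=\int_0^{3/4}e^{sD^T}C^TCe^{sD}ds\succ0$, $Z=Z_0+W/n$ and $\beta=1+1/n$. Then
$$W/n\preceq Z\preceq\beta W,\qquad D^TZ+ZD\succeq E^TE-\beta C^TC.$$
Choose coordinates in which $Z=I$, and set $L=-D-\beta C^TC$. Since $L+L^T\preceq-E^TE-\beta C^TC$, for all $0<\ell\le\infty$ we have
$$O_\ell:=\int_0^\ell e^{sL^T}E^TEe^{sL}ds\preceq I,\qquad\beta\int_0^\infty e^{sL}C^TCe^{sL^T}ds\preceq I.\tag{10}$$

**Replacing the filter.** Put $H(s)=\beta Ee^{sL}C^T$. Differentiating $e^{sL}e^{sD}$ yields
$$E=\int_0^tH(s)Ce^{sD}ds+Ee^{tL}e^{tD}.\tag{11}$$
By (10), some $t\in[0,1/4]$ satisfies $\|Ee^{tL}\|_F^2\le4n$. Since $I\preceq\beta W$,
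$$\|e^{tD}B\|_F^2\le\beta\int_t^{t+3/4}\|f\|_F^2\,ds\le\tfrac32.$$
Consequently,
$$|\operatorname{tr}(EB)|\le\int_0^{1/4}\|H\|_F\,ds+\sqrt{6n}.\tag{12}$$

We now split $e^{sL}$ into two equal factors, as in the comparison of peak and RMS gains [5]. For any orthogonal projector $\Pi$, Cauchy–Schwarz and (10) give
$$\int_0^{2\ell}\|\beta Ee^{sL/2}\,\Pi\,e^{sL/2}C^T\|_F\,ds\le2\sqrt{\beta\operatorname{tr}(\Pi O_\ell)\operatorname{rank}\Pi}.\tag{13}$$
In particular, $\int_0^\infty\|H\|_F\le3n$. Also by (10),
$$\int_0^\infty s\|H(s)\|_F^2\,ds=\int_0^\infty\!\!\int_0^\infty\|H(u+u')\|_F^2\,du\,du'\le n+1.\tag{14}$$

**Counting the decaying modes.** Let $\mathcal S$ be the spectral subspace of $D$ for real parts greater than $-1$. Its codimension is $m_-$. Fix $x\in\mathcal S$ and $\ell=1/(576n^6)$, and let $g$ be $v_x$ or $y_x$. Applying (9) to $u\mapsto e^{u/4}g(a+u/4)$ gives
$$|g(a)|^2\le27n^2\int_a^{a+1/4}|g|^2\,ds.$$
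Thus $\bar g=\max_{[-\ell,0]}|g|$ satisfies $\bar g^2\le27n^2\big(\ell\bar g^2+\|g\|_{L^2[0,1/4]}^2\big)$. Since $27n^2\ell<1/4$,
$$\bar g\le6n\|g\|_{L^2[0,1/4]}\le6n\|v_x\|_{L^2[0,3/4]}\le6n^{3/2}|x|.$$
For $0\le t\le\ell$, apply (11) to $e^{-tD}x$ to obtain
$$|Ee^{tL}x|=\Big|y_x(-t)-\int_0^tH(s)v_x(s-t)\,ds\Big|\le24n^{5/2}|x|.$$
The orthogonal projector $\Pi$ onto $\mathcal S$ therefore satisfies $\operatorname{tr}(\Pi O_\ell)\le576n^6\ell=1$. Using (13) for $\Pi$ and for $I-\Pi$, we get
$$\int_0^{2\ell}\|H\|_F\le2\sqrt\beta\,(m_-+\sqrt n)\le2m_-+1+2\sqrt{n+1}.$$
By (14) and Cauchy–Schwarz, $\int_{2\ell}^{1/4}\|H\|_F\le\sqrt{(n+1)\ln(72n^6)}$.

Insert both estimates in (12). The result follows because $1+2\sqrt{n+1}+\sqrt{6n}\le8\sqrt{n\ln2n}$ and $(n+1)\ln(72n^6)\le16n\ln2n$. ♢

We now split $f$ into left, central and right parts, a device used for Hankel operators on an interval in [14].

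**Theorem 3.1 (Impulse responses).** *Let $f$ satisfy (8), and let $m$ be the number of eigenvalues of $D$ whose real part has modulus at least one. Then*
$$\mathcal N_{[0,1]}(f)\le2m+26\sqrt{n\ln2n}.$$

*Proof:* On $[0,1]$, write $1=\chi(s)+\chi(s-\frac12)+\chi(s-1)$ with $\chi(s)=\max(0,1-2|s|)$. The Fourier transform of $\chi$ is nonnegative, so each term has $\mathcal N\le1$.

**The two ends.** Lemmas 1 and 4 bound the left part by $2m_-+12\sqrt{n\ln2n}$. The same argument for $f(1-s)=Ce^{-sD}(e^DB)$ bounds the right part by $2(m-m_-)+12\sqrt{n\ln2n}$.

**The center.** The kernel $f(u+v)=Ce^{uD}e^{vD}B$ on $[0,1/2]^2$ has rank at most $n$ and Hilbert–Schmidt norm at most $1/2$. Its singular value decomposition is $\sum_j\sigma_ja_j(u)b_j(v)^T$, with $a_j,b_j$ of unit $L^2$ norm and $\sum\sigma_j\le\sqrt n/2$. Extend $a_j$ and $b_j$ by zero. Then
$$\chi(s-\tfrac12)f(s)=2\sum_j\sigma_j\int a_j(s-v)b_j(v)^T\,dv.$$
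The pairing of a filter with the $j$th integral is $\int b_j(v)^T(\mathcal Ga_j)(-v)\,dv$, which has modulus at most one. The central part thus contributes at most $\sqrt n\le2\sqrt{n\ln2n}$. ♢

### 3.2 Two commuting vertices

**Theorem 3.2 (Two commuting vertices).** *Let $N=2$ and $A_1A_2=A_2A_1$. Let $m\le n$ be the number of eigenvalues of $\bar T(A_2-A_1)$ whose real part has modulus at least one. For every jump polytope $\mathcal J$,*
$$\gamma_c\le\gamma_q\le\gamma_s\le\big(2m+26\sqrt{n\ln2n}\big)\gamma_c.$$

*Proof:* Suppose that (1) is stable with gain $\gamma$. Let $\|x\|_*$ be the supremum of $|Mx|$ over all finite products $M$ of matrices $\gamma J\Psi$, including the empty product. This is a norm in which every $\gamma J\Psi$ is nonexpansive. Let $\mathcal B$ be its unit ball, $\mathcal B^\circ$ the polar of that ball, and
$$\mathcal C=\{\gamma J^Tc:J\in\mathcal J,\ c\in\mathcal B^\circ\}.$$
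Then $|c^T\Psi b|\le1$ on $\mathcal C\times\boldsymbol\Phi\times\mathcal B$. For the matrices $B,C$ of Lemma 2, it follows that
$$\|Ce^{\bar TA(\lambda)}B\|_F^2\le\sum_{r,l}\alpha_r^2\beta_l^2=1.\tag{15}$$
With $\lambda=(1-s,s)$, this function has the form (8) with $D=\bar T(A_2-A_1)$. By Theorem 3.1, Lemma 2 applies with $\nu=2m+26\sqrt{n\ln2n}$. The resulting $R$ satisfies
$$(\gamma Jx)^TR(0)(\gamma Jx)\le\nu'^2\|\gamma Jx\|_*^2<\nu'^2x^TR(\bar T)x,\qquad x\ne0.$$
Hence (3)–(4) are feasible with gain $\gamma/\nu'$ for every $\nu'>\nu$. ♢

The comparison is with exact stability. It therefore limits all possible improvements on this class, including nonquadratic and nonconvex tests. The constant 26 has not been optimized.

### 3.3 Several commuting vertices

**Theorem 3.3 (Commuting polytopes).** *For every $N\ge2$ there is a constant $C_N$, depending only on $N$, such that $\gamma_s\le C_Nn^{2N-3}\gamma_c$ whenever the $N$ vertices commute.*

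*Proof:* Since (15) remains valid, it suffices to bound $\mathcal N_{\Lambda_N}$ for the functions appearing there. Theorem 3.1 gives the bound $28n$ in one variable.

**Boxes.** Let $f(s)=Ce^{s_1D_1+\dots+s_dD_d}B$, with commuting $D_j$ and $\|f\|_F\le1$ on $[0,1]^d$. As functions of $s_d$, its entries lie in the $n$-dimensional solution space of the differential equation given by the characteristic polynomial of $D_d$.

Choose $t_1,\dots,t_n\in[0,1]$ maximizing the modulus of the evaluation determinant of a basis of this space. The associated Lagrange functions satisfy $|\ell_j|\le1$, so $\mathcal N_{[0,1]}(\ell_j)\le28n$. Since
$$f(s)=\sum_{j=1}^n\ell_j(s_d)f(s_1,\dots,s_{d-1},t_j),$$
Lemma 1 and induction give $\mathcal N_{[0,1]^d}(f)\le28^dn^{2d-1}$.

**The simplex.** Near a point of $\Lambda_N$ with $\lambda_i>0$, use the other $d=N-1$ entries as coordinates. In these coordinates, the point has a relative neighborhood that is a box contained in $\Lambda_N$. Choose a finite cover by the relative interiors of such boxes, and a subordinate partition of unity by smooth compactly supported functions. Both depend only on $N$. Lemma 1 and the bound for boxes complete the proof. ♢

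## 4 Lower bounds on the conservatism

### 4.1 Diagonal polytopes

**Theorem 4.1 (Diagonal vertices).** *Let $N\ge2$, $d\ge2$, $n=d^{N-1}$, $\bar T>0$ and $\varepsilon>0$. There are $N$ diagonal vertices and one rank-one jump matrix such that*
$$\gamma_s=\gamma_q=1,\qquad\gamma_q/\gamma_c\ge(2d-1)^{N-1}-\varepsilon.$$

*Proof:* Take Feron's vectors $b_0=(1,\dots,1)^T$ and $c_0=(1,-2,2,-2,\dots)^T$ in $\mathbb R^d$. For $\sigma>1$, put
$$w_j=\sigma^{j-d-1},\qquad z_j=\frac{1-w_j}{1+w_j},\qquad Z=\operatorname{diag}(z_1,\dots,z_d).$$
Then $1>z_1>\dots>z_d>0$. The partial sums of $c_0$ are $\pm1$, so summation by parts gives $|c_0^TZ^tb_0|\le1$ for all $t\ge0$, with equality at $t=0$.

Consider the finite Blaschke product
$$\prod_{k=1}^{d-1}\frac{\sqrt\sigma\,w_k-w}{\sqrt\sigma\,w_k+w},\qquad w=\frac{1-z}{1+z}.$$
Its value at $z_j$ tends to $(-1)^{j-1}$ as $\sigma\to\infty$, and its Taylor series converges uniformly on the closed unit disc. Take $\sigma$ large, then truncate and normalize the series. This gives a real polynomial $g$, of some degree $K$ and bounded by one on the circle, for which $c_0^Tg(Z)b_0$ is as close to $2d-1$ as desired.

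Set $h=\bar T/(K(N-1))$ and $A_1=0$. Let $A_{i+1}$ act as $h^{-1}\ln Z$ on the $i$th factor of $(\mathbb R^d)^{\otimes(N-1)}$. Take $J=bc^T$, where $b$ and $c$ are the tensor powers of $b_0$ and $c_0$. Each $c^T\Psi b$ is a product of numbers $c_0^TZ^tb_0$ with $t\geq0$, so Theorem 2.1 gives $\gamma_s=\gamma_q=1$.

Suppose that (3)–(4) hold. Divide $[0,\bar T]$ into $N-1$ equal intervals, and apply Lemma 3 to $A_1,A_{i+1}$ on the $i$th one. The product $M=g(Z)^{\otimes(N-1)}$ satisfies the hypothesis of (7). Hence $\gamma\,(c_0^Tg(Z)b_0)^{N-1}\le1$. ♢

Theorems 3.2 and 4.1 show that, over systems of dimension $n\ge2$ with two commuting vertices and $\gamma_c<\infty$,
$$2n-1\le\sup\frac{\gamma_q}{\gamma_c}\le\sup\frac{\gamma_s}{\gamma_c}\le2n+26\sqrt{n\ln2n}.$$
The leading constant is specific to two vertices. Three vertices give a loss of at least $(4-o(1))n$ for square $n$. When $n$ is a power of two, $1+\log_2n$ vertices give a loss approaching $n^{\log_23}$.

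**Remark 1.** For $N=2$, the relative uncertainty can be arbitrarily small. Given $\delta>1$, put $A=A_2/(\delta-1)$, replace the polytope by $\mathbf{co}\{A,\delta A\}$, and replace $c$ by $e^{-A^T\bar T}c$. The function $f$ of Theorem 2.1 is unchanged, and so are the three gains. Condition (2) then becomes the ranged dwell-time condition of [6, Theorem 2.2] on $[\bar T,\delta\bar T]$. On these systems, another convex condition from the same paper recovers the entire loss.

### 4.2 Examples

**Example 1 (Oscillatory flows).** Let $\bar T=1$, $A_1=0$ and $A_2=\rho S$, where $S$ is block diagonal with blocks $j\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $j=1,\dots,r$. A suitable rank-one jump gives any prescribed function $f(s)=\sum_ja_j\cos(j\rho s)$.

Put $k=2r+1$ and $p(z)=(1+z+\dots+z^{k-1})/k$. Define
$$g(z)=\sum_{\zeta^k=1}\epsilon_\zeta\,p(z/\zeta)^2,$$
where $\epsilon_1=0$ and $\epsilon_\zeta=\operatorname{sign}a_j$ for $\zeta=e^{\pm2\pi\mathrm ij/k}$. This polynomial is real and satisfies $g(\zeta)=\epsilon_\zeta$. It is bounded by one on the circle, because $\sum_\zeta|p(z/\zeta)|^2=1$ there. Placing its $l$th coefficient at $l/(2k)$ gives $\mathcal N_{[0,1]}(f)\ge\sum|a_j|$ for $\rho=4\pi$. The polytope grows with $\rho$, so
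$$\gamma_c\le1\Big/\sum_j|a_j|\qquad\text{for all }\rho\ge4\pi.\tag{16}$$
If $r$ is a power of two, the Rudin–Shapiro signs $a_j=\pm1$ satisfy $|f|\le\sqrt{2r}$. With $n=2r$, this gives $\gamma_q/\gamma_c\ge\sqrt n/2$ although $m=0$. The second term in Theorem 3.2 is therefore necessary up to a factor of order $\sqrt{\ln n}$.

**Example 2 (Infinite robustness margin).** Keep only the blocks $j=1,3$ in Example 1, so that $n=4$. Take $\gamma=1$ and
$$b=(1,0,1,0)^T,\qquad c=(1,0,-\tfrac16,0)^T.$$
Since $\max_t|\cos t-\frac16\cos3t|=\sqrt3/2<1$, the system is quadratically stable for every $\rho>0$. By (16), $\gamma_c\le6/7$ when $\rho\ge4\pi$, so (3)–(4) are then infeasible. The loss in jump gain is bounded, but the loss in admissible uncertainty is infinite.

**Example 3 (Noncommuting vertices).** By [8], there are $2\times2$ matrices $A_1,A_2$ that are uniformly exponentially stable under arbitrary switching and have no common quadratic Lyapunov function. Stability extends to their convex hull. Take $J=I$. Then $P=I$ shows that $\gamma_q\to\infty$ as $\bar T\to\infty$.

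If (3)–(4) held with $\gamma\ge1$, the matrix $P=\int_0^{\bar T}R(\tau)\,d\tau\succ0$ would satisfy
$$A_i^TP+PA_i\preceq R(0)-R(\bar T)\prec0,\qquad i=1,2,$$
which is impossible. Hence $\gamma_c\le1$ for every $\bar T$, and commutativity cannot be dropped from Theorems 3.2 and 3.3.
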